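# Exact control conditions for the inexact Halpern-type proximal point algorithm in $L^p$ spaces

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the algorithm $x_{n+1}=\alpha_nu+(1-\alpha_n)J_{\beta_n}x_n+e_n$, where $J_\beta$ is the resolvent of an m-accretive operator having a zero. For each $1<p<\infty$, we determine all parameters $\alpha_n\in(0,1)$, $\beta_n>0$ and all bounds on $\|e_n\|$ which guarantee strong convergence to $\lim_{\lambda\to\infty}J_\lambda u$ for every such operator on every real $L^p$ space. The conditions do not depend on $p$. They require that $\sum\alpha_n=\infty$, that certain exponential sums tend to zero, and that the accumulated error tend to zero. The steps $\beta_n$ may tend to zero, and no bound on the variation of the parameters is assumed. The same conditions suffice in closed subspaces of $L^p$ when $p\ne4,6,8,\dots$. A stronger condition on the sums suffices in every uniformly smooth space.

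**Keywords** Proximal point algorithm · Accretive operator · Control conditions · Strong convergence · Nonlinear ergodic theorem

**Mathematics Subject Classification** 47J25 · 47H06 · 47H09 · 47H25

## 1 Introduction

Let $X$ be a real Banach space, and write $\langle x,x^*\rangle$ for the value of $x^*\in X^*$ at $x\in X$. Maps with Lipschitz constant at most one are called nonexpansive. An operator $A:D(A)\subset X\to2^X$, identified with its graph, is accretive if

$$\|x-x'\|\le\|x-x'+\lambda(a-a')\|\quad\text{for all }(x,a),(x',a')\in A,\ \lambda>0.$$

It is m-accretive if, in addition, $I+\lambda A$ is onto for all $\lambda>0$. The resolvents $J_\lambda=(I+\lambda A)^{-1}$ are then nonexpansive maps of $X$ into itself. In a Hilbert space, the m-accretive operators are the maximal monotone ones.

Reich [17] proved that if $X$ is uniformly smooth, $A$ is m-accretive and $F:=A^{-1}(0)\neq\emptyset$, then the strong limit

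$$Qu:=\lim_{\lambda\to\infty}J_\lambda u$$

exists and belongs to $F$ for every $u\in X$. In a Hilbert space, $Q$ is the metric projection onto $F$.

The proximal point algorithm [18] may fail to converge strongly, as Güler [8] showed. Using an idea of Halpern [9], Kamimura and Takahashi [10] and Xu [24] introduced a strongly convergent variant, which we write as

$$x_{n+1}=\alpha_nu+(1-\alpha_n)J_{\beta_n}x_n+e_n,\qquad \|e_n\|\le\delta_n,\quad n\ge0. \tag{1}$$

Here $u,x_0\in X$, $\alpha_n\in(0,1)$, $\beta_n>0$ and $\delta_n\ge0$. They proved that $x_n\to Qu$ in a Hilbert space when $\beta_n\to\infty$, the errors are summable, and

$$\text{(C1)}\ \lim_{n\to\infty}\alpha_n=0,\qquad\text{(C2)}\ \sum_{n=0}^\infty\alpha_n=\infty.$$

Boikanyo and Moroşanu [2] admitted bounded steps and nonsummable errors. The hypotheses of their convergence theorems for (1) include (C1), (C2),

$$\text{(C3)}\ \liminf_{n\to\infty}\beta_n>0,\qquad\text{(C4)}\ \sum_{n=0}^\infty\delta_n<\infty\ \text{ or }\ \delta_n/\alpha_n\to0,$$

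and further restrictions on consecutive parameters. Their Theorem 6, for example, requires that $\beta_n^{-1}-\beta_{n-1}^{-1}\to0$ and that $|\alpha_n-\alpha_{n-1}|/\beta_n$ be summable or $o(\alpha_{n-1})$. Wang and Cui [23] removed these further restrictions. Aoyama and Toyoda [1] then showed that (C1)–(C3) suffice for the exact iteration in uniformly convex spaces with a uniformly Gâteaux differentiable norm. To our knowledge, theirs is the best result in $L^p$ that does not restrict the variation of the parameters. For quantitative and metric versions of these results, see [12, 14, 22].

Arguments of Tikhonov type, as in [13], rely instead on slow variation of the regularization parameter, whose role is played here by $\alpha_n/\beta_n$. For the flow $\dot x+Ax+\varepsilon(t)x\ni0$ in a Hilbert space, with $\varepsilon(t)\to0^+$ and $\int\varepsilon=\infty$, Cominetti, Peypouquet and Sorin [5] proved strong convergence when $\varepsilon$ has bounded variation. They also showed, by means of a plane rotation, that convergence can fail otherwise.

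Our aim is to show that, in $L^p$, resonance with a rotation is the only obstruction of this kind. Put $\sigma_n=\beta_0+\dots+\beta_n$ and, for $\omega\in\mathbb R$,

$$W_k(\omega)=\sup\Big\{\Big|\sum_{n=k}^l\alpha_ne^{i\omega\sigma_n}\Big|\ :\ l\ge k,\ \sum_{n=k+1}^l(\alpha_n+\beta_n^2)\le1\Big\}. \tag{2}$$

Our control conditions are

$$\text{(C5)}\ \lim_{k\to\infty}W_k(\omega)=0\ \text{ for every }\omega\ne0,\qquad\text{(C6)}\ \lim_{n\to\infty}\sum_{k=0}^n\delta_k\prod_{i=k+1}^n(1-\alpha_i)=0.$$

No uniformity in $\omega$ is required. Theorem 3 states that, for any fixed $p\in(1,\infty)$, conditions (C2), (C5) and (C6) are necessary and sufficient for $x_n\to Qu$ to hold for all m-accretive operators with a zero on all real $L^p$ spaces. They are strictly weaker than (C1)–(C4). The theorem therefore contains the convergence theorems of [2] and [23] for (1), and that of [1] for m-accretive operators on $L^p$. Section 4 gives a sufficient condition in general uniformly smooth spaces.

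For linear contractions of a Hilbert space, the relation between exponential sums and weighted ergodic averages is classical; see [15]. Our main tool is a nonlinear counterpart in $L^p$ (Theorem 1). To prove it, we map the trajectories into a Hilbert space. For $p>2$ this map need not preserve nonexpansiveness, and Lemma 6 supplies a substitute.

## 2 Preliminaries

In this section $X$ is uniformly smooth, $B$ is its closed unit ball, and $A$ is m-accretive with $0\in A0$. Thus $\|J_\lambda x\|\le\|x\|$. Fix conjugate exponents $p,q\in(1,\infty)$, and put

$$\psi(x)=\|x\|^p/p,\qquad\psi^*(x^*)=\|x^*\|^q/q,\qquad j=\psi'.$$

The duality map $j:X\to X^*$ is odd, onto, positively homogeneous of degree $p-1$, and uniformly continuous on bounded sets. It satisfies $\langle x,jx\rangle=\|x\|^p$ and $\|jx\|=\|x\|^{p-1}$. Accretivity is equivalent to $\langle a-a',j(x-x')\rangle\ge0$ for $(x,a),(x',a')\in A$.

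Let $\chi(\theta)=\sup\{\|j(x-w)-jx\|:x\in B,\ \|w\|\le\theta\}$. Then $\chi(\theta)\to0$ as $\theta\to0$, and

$$0\le\psi(x-w)-\psi(x)+\langle w,jx\rangle\le\theta\chi(\theta)\qquad(x\in B,\ \|w\|\le\theta). \tag{3}$$

By the theorem of Crandall and Liggett [7], the formula $S(t)w=\lim_nJ_{t/n}^nw$ defines a semigroup of nonexpansive maps on $\overline{D(A)}$, and $\|S(t)w-S(s)w\|\le\|a\|\,|t-s|$ for $(w,a)\in A$.

The first lemma is a form of a device used by Reich [16].

**Lemma 1** *If $x\in B$, $\|w\|\le\theta$ and $x',w'\in X$, then*

$$\langle w,jx\rangle-\langle w',jx'\rangle\le[\psi(x)-\psi(x')]+[\psi(x'-w')-\psi(x-w)]+\theta\chi(\theta).$$

*Proof* Combine (3) with the convexity inequality $\psi(x')-\langle w',jx'\rangle\le\psi(x'-w')$. □

Part (i) of the next lemma is Kobayashi's estimate [11]. Part (ii) is a Banach space form of an estimate of Brézis and Lions [3]. Its proof is in the spirit of the random walk argument in [6].

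**Lemma 2** *Let $y_k=J_{\gamma_k}y_{k-1}$ with $\gamma_k>0$, and put $t_k=\sum_{i=1}^k\gamma_i$ and $\tau_k=\sum_{i=1}^k\gamma_i^2$.*

(i) *If $(y_0,a)\in A$, then $\|y_k-S(t)y_0\|\le\|a\|\sqrt{(t_k-t)^2+\tau_k}$ for $t\ge0$.*

(ii) *If $y_0\in B$ and $k\ge1$, then the element $(y_{k-1}-y_k)/\gamma_k$ of $Ay_k$ has norm at most $2/\sqrt{\tau_k}$.*

*Proof* Let $y'_l=J_{\gamma'_l}y'_{l-1}$ with $y_0'=y_0$, and put $d_{k,l}=\|y_k-y'_l\|$. The definition of accretivity, with $\lambda=\gamma_k\gamma_l'/(\gamma_k+\gamma_l')$, gives

$$(\gamma_k+\gamma_l')\,d_{k,l}\le\gamma_l'\,d_{k-1,l}+\gamma_k\,d_{k,l-1}\qquad(k,l\ge1). \tag{4}$$

(i) The numbers $c_{k,l}=(t_k-t'_l)^2+\tau_k+\tau'_l$ satisfy (4) with equality. Also $d_{k,0}\le t_k\|a\|$ and $d_{0,l}\le t'_l\|a\|$. Induction and concavity of the square root yield $d_{k,l}\le\|a\|\sqrt{c_{k,l}}$. For $t>0$, take $\gamma'_1=\dots=\gamma_l'=t/l$ and let $l\to\infty$. For $t=0$, take $l=0$.

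(ii) Take $\gamma'_i=\gamma_i$. Let $E_i,E'_i$ be independent exponential random variables of mean one, and set

$$g_{k,l}=\mathbb E\operatorname{sgn}\Big(\sum_{i\le k}\gamma_iE_i-\sum_{i\le l}\gamma_iE_i'\Big).$$

The law of $\gamma_kE_k-\gamma_lE'_l$ is the mixture of the laws of $\gamma_kE_k$ and $-\gamma_lE_l'$, with weights proportional to $\gamma_k$ and $\gamma_l$. Hence $g$ satisfies (4) with equality. Since $g_{k,k}=0$ and $g_{k,0}=1$ for $k\ge1$, induction gives $d_{k,l}\le2g_{k,l}$ for $k\ge l$. Finally, the boundedly convergent integral $\operatorname{sgn}s=\frac2\pi\int_0^\infty\omega^{-1}\sin(\omega s)\,d\omega$ gives

$$g_{k,k-1}=\frac2\pi\int_0^\infty\frac{\gamma_k\,d\omega}{\prod_{i\le k}(1+\omega^2\gamma_i^2)}\le\frac2\pi\int_0^\infty\frac{\gamma_k\,d\omega}{1+\omega^2\tau_k}=\frac{\gamma_k}{\sqrt{\tau_k}}.\qquad\square$$

Suppose that, in the notation of Lemma 2, $y_0\in B$, $\sum\gamma_k=\infty$ and $\sum\gamma_k^2\le C$. Put $y(t)=y_k$ on $(t_{k-1},t_k]$ and $y(t)=y_0$ for $t\le0$. We call $y$ a *$C$-path*. The numbers

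$$d_k=\gamma_k^2+\psi(y_{k-1})-\psi(y_k)$$

are nonnegative, with sum at most $C+1$. An interval $I\subset[0,\infty)$ is *$\eta$-fine* if the sum of the $d_k$ for which $(t_{k-1},t_k]$ meets $I$ is at most $\eta^2$.

**Lemma 3** *Let $y$ be a $C$-path and $\eta>0$. Then $[0,\infty)$ can be partitioned into at most $1+2(C+1)/\eta^2$ intervals, each of which is $\eta$-fine or has length at most $\sqrt C$. If $[s,t]$ is $\eta$-fine, $(w,a)\in A$ and $\|w\|\le\theta\le1$, then*

$$\int_s^t\langle a,j(y(\tau)-w)\rangle\,d\tau\le2^p(1+\eta\|a\|), \tag{5}$$

$$\langle w,jy(s)\rangle-\langle S(t-s)w,jy(t)\rangle\le\eta^2+2^p\eta\|a\|+\theta\chi(\theta). \tag{6}$$

*Proof* Remove the intervals $(t_{k-1},t_k]$ for which the integer part of $\eta^{-2}\sum_{i\le k}d_i$ increases at $k$. There are at most $(C+1)/\eta^2$ of them, and the components of the remainder are $\eta$-fine.

Let $k,l$ be the least indices with $t_k\ge s$ and $t_l\ge t$. Then $t_k-s$ and $t_l-t$ lie in $[0,\eta]$. Accretivity and convexity give

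$$\gamma_i\langle a,j(y_i-w)\rangle\le\langle y_{i-1}-y_i,j(y_i-w)\rangle\le\psi(y_{i-1}-w)-\psi(y_i-w).$$

Summing over $k<i\le l$ bounds the integral over $[t_k,t_l]$ by $2^p$. The integrand has modulus at most $2^{p-1}\|a\|$, so (5) follows.

Next, $y(t)=Ty(s)$ with $T=J_{\gamma_l}\cdots J_{\gamma_{k+1}}$. By Lemma 2(i), $\|Tw-S(t-s)w\|\le2\eta\|a\|$. Consequently,

$$\psi(y(t)-S(t-s)w)\le\psi(y(s)-w)+2^p\eta\|a\|.$$

Since $\psi(y(s))-\psi(y(t))\le\eta^2$, Lemma 1 gives (6). □

We shall have no uniform bound on $A$ along our paths, so Lemma 2(i) does not place them near trajectories of $S$. Averaging in the dual space overcomes this difficulty.

**Lemma 4** *For all $\varepsilon,h,C>0$ there exist $N\in\mathbb N$, $L>0$ and $\theta\in(0,1)$ with the following property. Let $y$ be a $C$-path and $\zeta(t)=h^{-1}\int_t^{t+h}jy(s)\,ds$. Then $[0,\infty)$ has a partition into at most $N$ intervals, each of which either has length at most $L$, or is of the form $[c,c')$, $c'\le\infty$, with*

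$$\big\|\zeta(t)-j\big(\theta^{-1}S(t-c)w\big)\big\|\le\varepsilon\qquad(c\le t<c') \tag{7}$$

*for some $(w,a)\in A$ satisfying $\|w\|\le\theta$ and $\|a\|\le L$.*

*Proof* Suppose that $x\in B$ and

$$\psi(x)+\psi^*(x^*)-\langle x,x^*\rangle\le2\kappa. \tag{8}$$

Young's inequality for $\langle x-w,x^*\rangle$, together with (3), gives $\|x^*-jx\|\le2\kappa/\theta_0+\chi(\theta_0)$ for every $\theta_0>0$. We can therefore fix $\kappa>0$ so that (8) implies $\|x^*-jx\|\le\varepsilon$. Choose $\theta$, then $\lambda$, then $\eta$ in $(0,1)$ so that

$$3\chi(\theta)+\frac{2^p\lambda}{\theta h}+\frac{2^{p+1}\eta}h+\frac{2^{p+1}\eta}\lambda+\frac{\eta^2}\theta\le\kappa.$$

Let $c\le t$, and assume that $[c,t+h]$ is $\eta$-fine. Choose $v\in B$ with $jv=\zeta(c)$, and put

$$w=J_\lambda(\theta v),\qquad a=(\theta v-w)/\lambda\in Aw,\qquad x(t)=\theta^{-1}S(t-c)w.$$

Then $\|w\|\le\theta$, $\|x(t)\|\le\|v\|$ and $\|a\|\le2\theta/\lambda$. Apply (5) on $[c,c+h]$, multiply by $\lambda/(\theta h)$, and replace $j(y-w)$ by $jy$. This gives

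$$\|v\|^p-\langle x(c),\zeta(c)\rangle\le2\chi(\theta)+\frac{2^p\lambda}{\theta h}+\frac{2^{p+1}\eta}h.$$

Applying (6) on $[c+s,t+s]$ and averaging over $s\in[0,h]$ gives

$$\langle x(c),\zeta(c)\rangle-\langle x(t),\zeta(t)\rangle\le\frac{\eta^2}\theta+\frac{2^{p+1}\eta}\lambda+\chi(\theta).$$

Hence $\langle x(t),\zeta(t)\rangle\ge\|v\|^p-\kappa$. If also $\psi^*(\zeta(t))\le\psi^*(\zeta(c))+\kappa$, then $\psi(x(t))+\psi^*(\zeta(t))\le\|v\|^p+\kappa$. In that case (8) holds for $x(t)$ and $\zeta(t)$, and so does the inequality in (7).

Now take the partition of Lemma 3. From each fine interval of length greater than $2h$, split off a piece of length $h$ at each finite end, leaving an interval $[c_0,c^*)$. Subdivide it by letting $c_{i+1}$ be the first time after $c_i$ at which the continuous function $\psi^*(\zeta)$ reaches $\psi^*(\zeta(c_i))+\kappa$, as long as there is such a time before $c^*$. Since $0\le\psi^*(\zeta)\le1$, this produces at most $1+1/\kappa$ intervals, and (7) holds on each. Take $L=\max\{\sqrt C,2h,2\theta/\lambda\}$. □

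We now turn to $L^p$. The following classical fact is closely related to Rudin's equimeasurability theorem [19].

**Lemma 5** *Suppose that $r>0$ is not an even integer. Let $G:\mathbb R^2\to\mathbb R$ be continuous, with $G(ta,tb)=|t|^rG(a,b)$ for all real $t$. For every $\varepsilon>0$ there are finitely many real $c_i,s_i$ such that*

$$\Big|G(a,b)-\sum_ic_i|b-s_ia|^r\Big|\le\varepsilon(|a|^r+|b|^r)\quad\text{for all }a,b.$$

*Proof* By homogeneity it suffices to approximate on the unit circle. There the functions $|b-sa|^r$ are positive multiples of a dense set of translates of $|\cos\phi|^r$. For every $k\in\mathbb Z$,

$$\int_{-\pi/2}^{\pi/2}|\cos\phi|^re^{2ik\phi}\,d\phi=\frac{\pi\,\Gamma(r+1)}{2^r\,\Gamma(1+\frac r2+k)\,\Gamma(1+\frac r2-k)}\ne0.$$

Hence these translates span a dense subspace of the continuous $\pi$-periodic functions. □

We call $X$ *$p$-admissible* if it is a real space $L^p(\Omega)$ over an arbitrary measure space, or if $p\notin\{4,6,8,\dots\}$ and $X$ is a closed subspace of such a space. These spaces are uniformly convex and uniformly smooth. For the rest of this section, $X$ is $p$-admissible.

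Put $r=\min\{p,q\}$ and

$$\Lambda x=|x|^{p/r}\operatorname{sgn}x\in L^r(\Omega),\qquad\rho(x,y)=\|\Lambda x-\Lambda y\|_r^r.$$

The map $\Lambda$ is the identity if $p\le2$, and the duality map of $L^p$ if $p>2$. In both cases it is uniformly continuous on $B$. Let $\mathcal K$ be the closed linear span, in the supremum norm on $B\times B$, of the kernels

$$(x,y)\mapsto\|\Lambda y-c\Lambda x\|_r^r,\qquad c\in\mathbb R. \tag{9}$$

We say that $K\in\mathcal K$ is *$\varepsilon$-decreasing* if $K(Tx,Ty)\le K(x,y)+\varepsilon$ for all $x,y\in B$ and all nonexpansive $T:X\to X$ with $T0=0$. By continuity and the exponential formula, this inequality then also holds for $T=S(t)$ on $B\cap\overline{D(A)}$.

**Lemma 6** *The kernels $\|y\|^p$ and $\|y-x\|^p$ belong to $\mathcal K$. For every $\varepsilon>0$, the kernel $\rho$ is the difference of two $\varepsilon$-decreasing members of $\mathcal K$.*

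*Proof* For $p\le2$ this is immediate, since $\rho(x,y)=\|x-y\|^p$. Let $p>2$, so that $1<r<2$. For real $c,c'$, the function $|cx+c'y|^p$ can be written pointwise as $G(\Lambda x,\Lambda y)$, with $G$ as in Lemma 5. Integration shows that $\|cx+c'y\|^p$ belongs to $\mathcal K$. In particular, so does

$$D(x,y)=\|x\|^p+\|y\|^p+\|x-y\|^p.$$

Consider sequences of triples $(T,x,y)$ as above, with the index suppressed, along which the nonnegative quantity $D(x,y)-D(Tx,Ty)$ tends to zero. If $P\in\mathcal K$ satisfies

$$P(Tx,Ty)\le P(x,y)+o(1) \tag{10}$$

along every such sequence, then $P+MD$ is $\varepsilon$-decreasing for all large $M$. Indeed, counterexamples with $M\to\infty$ would form such a sequence, because $P$ is bounded, and they would violate (10).

Along these sequences, $T$ asymptotically preserves the side lengths of the triangle with vertices $0,x,y$. For any two vertices $f,g$ and fixed $s\in[0,1]$, it follows that

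$$T((1-s)f+sg)=(1-s)Tf+sTg+o(1); \tag{11}$$

compare Bruck [4]. To see this for $0<s<1$, denote the left side by $z$. The vectors $(z-Tf)/s$ and $(Tg-z)/(1-s)$ have norm at most $\|f-g\|$, while their convex combination $Tg-Tf$ has norm $\|f-g\|-o(1)$. By uniform convexity they differ by $o(1)$, which is (11).

*Case 1: $X=L^p(\Omega)$.* Here $\rho(x,y)=\|jx-jy\|^q$. The map

$$Uw=2\big[T\big((y+w)/2\big)-T(y/2)\big]$$

is nonexpansive and fixes $0$. By (11), $Ux=Tx+o(1)$ and $U(-y)=-Ty+o(1)$. Apply Lemma 1 with $w'=Uw$ to the pairs $(x,Ux)$ and $(-y,U(-y))$, and add. Uniformly for $\|w\|\le\theta$, we obtain

$$\langle w,jx-jy\rangle\le\langle Uw,jTx-jTy\rangle+2\theta\chi(\theta)+o(1).$$

Therefore $\|jx-jy\|\le\|jTx-jTy\|+2\chi(\theta)+o(1)$ for every $\theta>0$. Thus $P=-\rho$ satisfies (10), and $\rho=MD-(MD-\rho)$ is the required decomposition.

*Case 2: $p$ is not an even integer.* Each kernel $\|y-sx\|^p$ satisfies (10). This follows from (11) and nonexpansiveness, applied to the pair $y,sx$ if $0\le s\le1$, to the pair $y/s,x$ if $s>1$, and to the pair $(y-sx)/(1-s),0$ if $s<0$.

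By Lemma 5 with exponent $p$, there are nonnegative linear combinations $P,P'$ of these kernels with $|\rho-P+P'|\le\varepsilon/4$ on $B\times B$. Choose $M$ so that $P+MD$ and $P'+MD$ are $\varepsilon/2$-decreasing. Then $P+MD$ and $P+MD-\rho$ are both $\varepsilon$-decreasing. □

A sequence $\{\mu_m\}$ of finitely supported nonnegative measures on $[0,\infty)$, each of mass at most one, will be called *nonresonant* if

$$\sup_I\Big|\int_Ie^{i\omega t}\,d\mu_m(t)\Big|\to0\quad\text{for every }\omega\ne0,$$

where $I$ ranges over all intervals. This property is preserved under restriction to intervals and under translation within $[0,\infty)$, both of which may depend on $m$. Taking $\omega=1/L$ shows that

$$\sup_{|I|\le L}\mu_m(I)\to0\quad\text{for every }L>0. \tag{12}$$

**Theorem 1** *Let $X$ be $p$-admissible and let $A$ be m-accretive with $0\in A0$. Let $(w_m,a_m)\in A$, with $w_m\in B$ and $\{a_m\}$ bounded, and put $z_m(t)=S(\max\{t,0\})w_m$. If $\{\mu_m\}$ is nonresonant, then for every $h\in\mathbb R$,*

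$$\int[jz_m(t+h)-jz_m(t)]\,d\mu_m(t)\rightharpoonup0\quad\text{weakly in }X^*.$$

*Proof* We may assume that $h>0$. For $h<0$, discard the part of $\mu_m$ on $[0,|h|)$, using (12), and translate the rest by $h$.

Since $r\le2$, Schoenberg's theorem [20] provides a real Hilbert space $\mathcal H$ and a map $\Phi:L^r(\Omega)\to\mathcal H$ with $\Phi(0)=0$ and $\|\Phi f-\Phi g\|^2=\|f-g\|_r^r$. The curves $Z_m=\Phi(\Lambda z_m)$ are uniformly equicontinuous, and $\|Z_m\|^2=\|z_m\|^p\le1$. The kernels (9) take the form

$$\|\Lambda z_m(t)-c\Lambda x\|_r^r=\|Z_m(t)\|^2-2\langle Z_m(t),\Phi(c\Lambda x)\rangle+|c|^r\|x\|^p. \tag{13}$$

It is enough to prove the assertion along a subsequence of any given subsequence. By weak compactness and the Arzelà–Ascoli theorem, we may assume that

$$\Delta_m:=\int[Z_m(t+h)-Z_m(t)]\,d\mu_m(t)\rightharpoonup\Delta,\qquad\int\langle Z_m(t+s),Z_m(t)\rangle\,d\mu_m(t)\to f(s)$$

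for all $s\in\mathbb R$, where $f$ is continuous. We shall show that $\Delta=0$.

*Step 1: Stationarity.* Let $g_m:\mathbb R\to[-M,M]$ be continuous, with $g_m(t')\le g_m(t)+\varepsilon$ whenever $t'\ge t\ge t_*$, where $t_*$ is fixed. The function $\tilde g_m(t)=\sup_{t'\ge t}g_m(t')$ is nonincreasing, and $0\le\tilde g_m-g_m\le\varepsilon$ on $[t_*,\infty)$. Fubini's theorem gives

$$\int|\tilde g_m(t+s')-\tilde g_m(t)|\,d\mu_m(t)\le2M\sup_{|I|\le|s'|}\mu_m(I).$$

By (12), it follows that $\limsup_m\int|g_m(t+s')-g_m(t)|\,d\mu_m(t)\le\varepsilon$ for every $s'$.

Apply this first to $g_m(t)=\|z_m(t)\|^p$. Then apply it to $g_m(t)=K(z_m(t+s-s'),z_m(t))$, where $K$ is either kernel in the decomposition of Lemma 6 and $t_*=|s-s'|$. Since $\varepsilon$ is arbitrary, we obtain, using polarization for the second relation,

$$\int\big|\|Z_m(t+s)\|^2-\|Z_m(t)\|^2\big|\,d\mu_m(t)\to0, \tag{14}$$

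$$\int\langle Z_m(t+s),Z_m(t+s')\rangle\,d\mu_m(t)\to f(s-s').$$

Thus $f$ is positive definite. By Bochner's theorem, it is the Fourier transform of a finite nonnegative measure $\varsigma$. For every finitely supported real measure $\nu$ on $\mathbb R$,

$$\lim_{l\to\infty}\int\Big\|\int Z_l(t+s)\,d\nu(s)\Big\|^2d\mu_l(t)=\int|\hat\nu|^2\,d\varsigma. \tag{15}$$

*Step 2: Changing the weights.* In Steps 2 and 3, $o(1)$ denotes a quantity depending on $m,l$ whose modulus has $\lim_m\limsup_l$ equal to zero. Let $\nu_m$ be finitely supported real measures of mass zero and uniformly bounded total variation, with $\hat\nu_m\to0$ pointwise. We claim that, for all $K\in\mathcal K$ and $v_m\in B$,

$$\iint K(v_m,z_l(t+s))\,d\nu_m(s)\,d\mu_l(t)=o(1). \tag{16}$$

It suffices to consider the kernels (13). Since $\nu_m$ has mass zero, the last term there contributes nothing, and by (14) the contribution of the first term vanishes as $l\to\infty$. By (15), the contribution of the middle term has, in modulus, upper limit at most $2|c|^{r/2}(\int|\hat\nu_m|^2d\varsigma)^{1/2}$. This tends to zero with $m$ by dominated convergence.

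*Step 3: Comparing two trajectories.* For $k,k'\in\{0,h\}$, put

$$R_K(k,k')=\iint K(z_m(s+k),z_l(t+k'))\,d\mu_m(s)\,d\mu_l(t).$$

Fix $k$, an $\varepsilon$-decreasing $K\in\mathcal K$, and $N\in\mathbb N$. Splitting atoms if necessary, write $\mu_m=\mu_m^1+\dots+\mu_m^N$, where the nonnegative measures $\mu_m^i$ have equal masses and are supported in intervals $[c_{i-1},c_i]$, with $0\le c_0\le\dots\le c_N$ depending on $m$. By nonresonance and (12), $\hat\mu_m^i(\omega)\to0$ for $\omega\ne0$. Define

$$H(c,s,t)=K(z_m(c+k),z_l(t+k'+c-s)),$$

$$G_i=\iint K(z_m(c_i+k),z_l(t-s))\,d\mu_m(s)\,d\mu_l(t).$$

For $s\in[c_{i-1},c_i]$ and $t\ge c_N$, increasing $c\ge0$ applies the same map of the semigroup to both arguments of $K$. Therefore

$$H(c_i,s,t)-\varepsilon\le K(z_m(s+k),z_l(t+k'))\le H(c_{i-1},s,t)+\varepsilon. \tag{17}$$

For $n\in\{i-1,i\}$, let $\nu_m$ be the image of $\mu_m^i$ under $s\mapsto k'+c_n-s$, minus the image of $\mu_m/N$ under $s\mapsto-s$. Then (16) gives

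$$\iint H(c_n,s,t)\,d\mu_m^i(s)\,d\mu_l(t)=G_n/N+o(1).$$

For fixed $m$, we have $\mu_l([0,c_N])\to0$ as $l\to\infty$. Integrating (17) and summing over $i$, we thus obtain

$$\frac1N\sum_{i=1}^NG_i-\varepsilon+o(1)\le R_K(k,k')\le\frac1N\sum_{i=0}^{N-1}G_i+\varepsilon+o(1).$$

The $G_i$ do not depend on $k'$, so

$$|R_K(k,h)-R_K(k,0)|\le2\varepsilon+2\|K\|_\infty/N+o(1).$$

Let $N\to\infty$, use the decomposition in Lemma 6, and then let $\varepsilon\to0$. It follows that $R_\rho(k,h)-R_\rho(k,0)=o(1)$ for $k=0,h$. Since $\rho(z_m(s),z_l(t))=\|Z_m(s)-Z_l(t)\|^2$, we have

$$2\langle\Delta_m,\Delta_l\rangle=R_\rho(0,h)-R_\rho(0,0)-R_\rho(h,h)+R_\rho(h,0)=o(1).$$

Letting $l\to\infty$ and then $m\to\infty$ gives $\Delta=0$.

*Step 4: Conclusion.* By (13), (14) and $\Delta_m\rightharpoonup0$,

$$\int[K(x,z_m(t+h))-K(x,z_m(t))]\,d\mu_m(t)\to0\qquad(K\in\mathcal K,\ x\in B).$$

Take $K(x,y)=\psi(y)-\psi(y-x)$ and $x=\theta v$, where $v\in B$. By (3), $|\theta^{-1}K(\theta v,y)-\langle v,jy\rangle|\le\chi(\theta)$ for $y\in B$. Letting $\theta\to0$ completes the proof. □

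The next result is the form in which Theorem 1 will be used. The comparison with $J_\lambda u$ in Step 2 follows the method of Shioji and Takahashi [21].

**Theorem 2** *Let $X$ and $A$ be as in Theorem 1, and let $u\in B$ satisfy $Qu=0$. If $y_m$ are $C$-paths for a common $C$, and $\{\mu_m\}$ is nonresonant, then*

$$\limsup_{m\to\infty}\int\langle u,jy_m(t)\rangle\,d\mu_m(t)\le0.$$

*Proof* Put $g_m(s)=\int jy_m(t+s)\,d\mu_m(t)$, and let $g_m[s,s']$ denote the mean of $g_m$ over $[s,s']$. Pass to a subsequence which realizes the upper limit and along which $g_m(0)\rightharpoonup\xi$ and $g_m[0,1]\rightharpoonup\bar\xi$. We must prove that $\langle u,\xi\rangle\le0$.

*Step 1: $g_m[s,s']\rightharpoonup\bar\xi$ for all rational $s<s'$.* Fix $h,\varepsilon>0$ and $s\in\mathbb R$, and apply Lemma 4 to each $y_m$. We have

$$g_m[s,s+h]-g_m[0,h]=\int[\zeta_m(t+s)-\zeta_m(t)]\,d\mu_m(t). \tag{18}$$

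By (12), we may disregard the intervals of length at most $L$ in the partition. We may also disregard those $t$ for which $t+s$ lies outside the interval containing $t$. On the remainder, replace $\zeta_m$ by $\theta^{1-p}j(S(\cdot-c)w)$, at a total cost of at most $2\varepsilon$ in norm.

For each $i\le N$, apply Theorem 1 to the restriction of $\mu_m$ to the $i$th interval, translated by $-c$. When that interval is short or absent, use the zero measure and $w=a=0$. The resulting $N$ integrals tend weakly to zero. As $\varepsilon$ is arbitrary, (18) tends weakly to zero. The assertion follows by cutting $[s,s']$ and $[0,1]$ into intervals of a common length $h$.

*Step 2: $\langle u,\bar\xi\rangle\le0$.* For $w=J_\lambda u$ and $y\in B$,

$$\langle u,jy\rangle\le\langle u-w,j(y-w)\rangle+\varepsilon_\lambda,\qquad\varepsilon_\lambda:=\chi(\|w\|)+2^{p-1}\|w\|. \tag{19}$$

Since $Qu=0$, we have $\varepsilon_\lambda\to0$ as $\lambda\to\infty$. Apply (5) on $[t,t+k]$, with $a=(u-w)/\lambda$ and $\eta=\sqrt{C+1}$. Together with (19), this yields

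$$\langle u,g_m[0,k]\rangle\le2^p\big(\lambda+2\sqrt{C+1}\big)/k+\varepsilon_\lambda.$$

Let $m$, then the integer $k$, and then $\lambda$ tend to infinity.

*Step 3: $\xi=\bar\xi$.* Let $(w,a)\in A$ with $\|w\|\le\theta\le1$, let $\eta>0$, and let $h>0$ be rational. By Lemma 3 and (12), the interval $[t-h,t+h]$ is $\eta$-fine for $y_m$ except for a set of $t$ whose $\mu_m$-measure tends to zero. For $s\le s'\le s+h$ in such an interval, (6) gives

$$\langle w,jy_m(s)-jy_m(s')\rangle\le\eta^2+(2^p\eta+h)\|a\|+\theta\chi(\theta).$$

First take $s=t$ and average over $s'\in[t,t+h]$. Then take $s'=t$ and average over $s\in[t-h,t]$. Integrate both inequalities against $\mu_m$, use Step 1, and let $\eta,h\to0$. We obtain

$$|\langle w,\xi-\bar\xi\rangle|\le\theta\chi(\theta)\qquad(w\in D(A),\ \|w\|\le\theta). \tag{20}$$

Now let $v\in B$ and $w_\lambda=J_\lambda(\theta v)$. For $x\in D(A)\cap B$ we have $J_\lambda x\to x$ as $\lambda\to0$. Lemma 1, with $w=\theta v$, $x'=J_\lambda x$ and $w'=w_\lambda$, therefore gives

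$$\limsup_{\lambda\to0}\langle\theta v-w_\lambda,x^*\rangle\le\theta\chi(\theta) \tag{21}$$

for $x^*=jx$. This inequality extends to the closed convex hull of $j(D(A)\cap B)$. That hull is weakly closed and contains $0$. It contains $\xi$ and $\bar\xi$, because $y_m(t)\in D(A)\cap B$ for $t>0$ and $\mu_m(\{0\})\to0$.

Let $x^*$ be either $\xi$ or $\bar\xi$. From (20), (21) and $\|w_\lambda\|\le\theta$, we deduce

$$\langle v,x^*\rangle\le\tfrac12\|\xi+\bar\xi\|+\tfrac32\chi(\theta).$$

Taking the supremum over $v$ and letting $\theta\to0$ gives $\max\{\|\xi\|,\|\bar\xi\|\}\le\frac12\|\xi+\bar\xi\|$. Since $X^*$ is strictly convex, $\xi=\bar\xi$. □

## 3 Main results

We can now characterize the parameters for which (1) converges. Let $\mathbb T=\mathbb R/2\pi\mathbb Z$. For $\omega\ne0$, let $A_\omega x=\omega x'$ on $L^p(\mathbb T)$, with domain $W^{1,p}(\mathbb T)$. This operator is m-accretive, since $-A_\omega$ generates a group of translations. Let $A_0$ be the zero operator on $L^p(\mathbb T)$.

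**Theorem 3** *Let $1<p<\infty$, $\alpha_n\in(0,1)$, $\beta_n>0$ and $\delta_n\ge0$. The following statements are equivalent.*

(a) *Conditions (C2), (C5) and (C6) hold.*

(b) *Let $X$ be any real $L^p$ space or, if $p\notin\{4,6,8,\dots\}$, any closed subspace of one. For every m-accretive $A$ on $X$ with $A^{-1}(0)\ne\emptyset$, all $u,x_0\in X$ and all errors with $\|e_n\|\le\delta_n$, the sequence (1) converges strongly to $Qu$.*

(c) *The conclusion of (b) holds for the operators $A_\omega$, $\omega\in\mathbb R$, on $L^p(\mathbb T)$.*

*Proof* Clearly (b) implies (c).

*(c) ⇒ (a).* Take $A=A_0$ and $u=0$. The choice $x_0\ne0$, $e_n=0$ gives $\prod(1-\alpha_n)=0$, which is (C2). The choice $x_0=0$, $e_n=\delta_nv$, with $\|v\|=1$, gives (C6).

Now take $A=A_\omega$ with $\omega\ne0$, $u(\phi)=\cos\phi$, and $x_0=e_n=0$. Then $Qu=0$ and $x_n(\phi)=\operatorname{Re}(z_ne^{i\phi})$, where

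$$z_{n+1}=\alpha_n+\frac{1-\alpha_n}{1+i\omega\beta_n}\,z_n.$$

By (c), $z_n\to0$. With $\sigma_{-1}=0$ and $Z_n=e^{i\omega\sigma_{n-1}}z_n$, the recursion becomes

$$\alpha_ne^{i\omega\sigma_n}=Z_{n+1}-Z_n+c_nZ_n,\qquad c_n=1-\frac{(1-\alpha_n)e^{i\omega\beta_n}}{1+i\omega\beta_n}.$$

Here $|c_n|\le\min\{2,\ \alpha_n+\omega^2\beta_n^2/2\}$. Summing over any range allowed in (2), we get

$$W_k(\omega)\le(5+\omega^2)\sup_{n\ge k}|z_n|\to0.$$

*(a) ⇒ (b).* Taking $l=k$ in (2) shows that (C5) implies (C1). By nonexpansiveness, the distance between $x_{n+1}$ and the corresponding exact iterate is at most the sum in (C6). We may therefore assume that $e_n=0$. Replacing $A$ by $x\mapsto R^{-1}A(Qu+Rx)$, with $R$ large, and changing variables accordingly, we may also assume that $Qu=0$ and $u,x_0\in B$. Then $0\in A0$ and $x_n\in B$ for all $n$. Convexity of $\psi$ gives

$$\psi(x_{n+1})\le(1-\alpha_n)\psi(x_n)+\alpha_n\langle u,jx_{n+1}\rangle. \tag{22}$$

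Fix $b\in(0,1/4)$. By (C1) and (C2), there are indices $n_1<n_2<\cdots$ such that

$$b\le\sum_{n_m\le n<n_{m+1}}\alpha_n\le2b.$$

Within the $m$th block, suppressing the dependence on $m$, put $y_0=x_{n_m}$ and

$$a_k=\alpha_{n_m+k-1},\qquad\gamma_k=\beta_{n_m+k-1},\qquad y_k=J_{\gamma_k}y_{k-1}\qquad(1\le k\le n_{m+1}-n_m).$$

By induction, $\|x_{n_m+k}-y_k\|\le2\sum_{i\le k}a_i\le4b$. Every product of factors $1-a_k$ from the block lies in $[1-2b,1]$. Iterating (22), we therefore obtain

$$\psi(x_{n_{m+1}})\le e^{-b}\psi(x_{n_m})+\Sigma_m+2b\big(2b+\chi(4b)\big),\qquad\Sigma_m:=\sum_ka_k\langle u,jy_k\rangle. \tag{23}$$

*Claim:* $\limsup_m\Sigma_m\le0$.

Fix $C,\lambda>0$, and use the notation $t_k,\tau_k$ of Lemma 2. If $\tau_k>C$, then $Ay_k$ contains an element $v$ with $\|v\|\le2/\sqrt C$. For $w=J_\lambda u$, accretivity gives $\langle u-w,j(y_k-w)\rangle\le\lambda\langle v,j(y_k-w)\rangle$. By (19),

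$$\langle u,jy_k\rangle\le2^p\lambda/\sqrt C+\varepsilon_\lambda. \tag{24}$$

The remaining indices form an initial segment $1\le k\le k_m$, possibly empty. Let $\mu_m$ give mass $a_k$ to the point $t_k$ for each of them. On this segment, $\sum(a_k+\gamma_k^2)\le C+1$. By choosing maximal ranges successively, any set of consecutive indices in it can be split into at most $C+2$ ranges of the kind allowed in (2). Since $t_k=\sigma_{n_m+k-1}-\sigma_{n_m-1}$, it follows that

$$\sup_I\Big|\int_Ie^{i\omega t}\,d\mu_m(t)\Big|\le(C+2)\sup_{k\ge n_m}W_k(\omega)\qquad(\omega\in\mathbb R). \tag{25}$$

Thus $\{\mu_m\}$ is nonresonant. Continue $y_0,\dots,y_{k_m}$ with the steps $1,\frac12,\frac13,\dots$ to obtain a $(C+2)$-path. Theorem 2 gives

$$\limsup_{m\to\infty}\sum_{k\le k_m}a_k\langle u,jy_k\rangle\le0. \tag{26}$$

By (24) and (26), $\limsup_m\Sigma_m\le2^p\lambda/\sqrt C+\varepsilon_\lambda$. Letting $C\to\infty$ and then $\lambda\to\infty$ proves the claim.

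From (23) we now obtain

$$\limsup_{m\to\infty}\psi(x_{n_m})\le\frac{2b}{1-e^{-b}}\big(2b+\chi(4b)\big).$$

Also, $\|x_n\|\le\|x_{n_m}\|+2b$ throughout the $m$th block. Letting $b\to0$ shows that $x_n\to0=Qu$. □

*Remark 1* Every real Hilbert space is $2$-admissible. For $p\ne4,6,8,\dots$, the Sobolev spaces $W^{k,p}$, with the norm $(\sum_{|\nu|\le k}\|\partial^\nu x\|_p^p)^{1/p}$, are $p$-admissible. Condition (C5) is necessary already in the single space $L^p(\mathbb T)$. We do not assert that it is necessary in each individual admissible space.

**Corollary 1** *Let $X$ be $p$-admissible, let $A$ be m-accretive with $A^{-1}(0)\ne\emptyset$, and assume (C1), (C2) and (C4). Then the sequence (1) converges strongly to $Qu$ in each of the following cases:*

(i) *$\alpha_n/\beta_n^2\to0$, in particular if (C3) holds;*

(ii) *the sequence $\alpha_n/\beta_n$ tends to zero and has bounded variation;*

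(iii) *the series $\sum\alpha_ne^{i\omega\sigma_n}$ converges for every $\omega\ne0$.*

*Proof* The sums $s_n$ in (C6) satisfy $s_n=(1-\alpha_n)s_{n-1}+\delta_n$. Under (C2) and (C4), such a sequence tends to zero by Xu's lemma [24], which is Lemma 3 in [2]. It remains to verify (C5).

In case (i), $W_k(\omega)\le\alpha_k+\sup_{n>k}\alpha_n/\beta_n^2$. In case (ii), put $r_n=\alpha_n/\beta_n$ and observe that

$$\big|i\omega\beta_ne^{i\omega\sigma_n}-(e^{i\omega\sigma_n}-e^{i\omega\sigma_{n-1}})\big|\le\omega^2\beta_n^2/2.$$

Summation by parts gives

$$W_k(\omega)\le\alpha_k+\Big(\frac2{|\omega|}+\frac{|\omega|}2\Big)\sup_{n>k}r_n+\frac1{|\omega|}\sum_{n>k}|r_{n+1}-r_n|\to0.$$

Case (iii) follows from the Cauchy criterion. □

The first example shows that parameters of the same size can behave differently.

*Example 1* Let $\beta_n=(n+1)^{1/3}-n^{1/3}$, so that $\sigma_n=(n+1)^{1/3}$, and let

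$$\alpha_n=\frac{2+\cos(\sigma_n^\kappa)}{4(n+1)},\qquad\kappa\in\{1,2\}.$$

Both (C1) and (C2) hold. The series $\sum\alpha_ne^{i\omega\sigma_n}$ is a linear combination of the three series $\sum_{n\ge1}n^{-1}e^{iP(n^{1/3})}$, where $P(t)=\omega t$ or $P(t)=\omega t\pm t^\kappa$. As functions of a real variable $n$, their terms have derivatives $O(n^{-4/3})$. Each series therefore converges if and only if $\int_1^\infty t^{-1}e^{iP(t)}\,dt$ does, that is, if and only if $P\not\equiv0$.

For $\kappa=2$, Corollary 1(iii) applies, although $\beta_n\to0$, $\alpha_n/\beta_n^2\to\infty$, and $\alpha_n/\beta_n$ has infinite variation. For $\kappa=1$, we have $\sum_{n=k}^{2k}\alpha_ne^{i\sigma_n}\to\frac18\ln2$. This range is allowed in (2) for large $k$, so (C5) fails.

The second example shows that Theorem 3 covers operators which are not monotone in $L^2$.

*Example 2* Let $p\ne2$, let $b$ be a smooth, positive, nonconstant function on $\mathbb T$, and let $g:\mathbb R\to\mathbb R$ be nondecreasing, Lipschitz and zero on $[-1,1]$. Define

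$$Ax=bx'+p^{-1}b'x+g(x),\qquad D(A)=W^{1,p}(\mathbb T).$$

The linear part generates a group of isometries of $L^p(\mathbb T)$, and the last term is accretive and Lipschitz. Thus $A$ is m-accretive, and $A0=0$. However, for smooth $x$ with $|x|\le1$,

$$\int_{\mathbb T}xAx=\Big(\frac1p-\frac12\Big)\int_{\mathbb T}b'x^2,$$

and this takes both signs.

## 4 The case when $X$ is only uniformly smooth

The structure of $L^p$ was needed only to exploit cancellation in the sums (2). It can be dispensed with under the condition

$$\text{(C7)}\ \lim_{k\to\infty}W_k(0)=0.$$

This condition implies (C5). It holds whenever $\alpha_n\to0$ and $\alpha_n/\beta_n^2\to0$.

**Theorem 4** *Let $X$ be a uniformly smooth real Banach space, and let $A$ be m-accretive with $A^{-1}(0)\ne\emptyset$. If (C2), (C6) and (C7) hold, then the sequence (1) converges strongly to $Qu$ for all $u,x_0\in X$.*

*Proof* Follow the proof of (a) ⇒ (b) in Theorem 3, with $\psi=\frac12\|\cdot\|^2$. Admissibility was used there only to obtain (26). Under (C7), estimate (25) with $\omega=0$ shows that the total mass of $\mu_m$ tends to zero, so (26) is immediate. □

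*Remark 2* Condition (C7) is the weakest possible among conditions that are preserved when the $\alpha_n$ are multiplied by arbitrary factors in $[\frac12,1]$. Indeed, put

$$\alpha_n'=\tfrac14\alpha_n(3+\cos\sigma_n),\qquad\alpha''_n=\tfrac14\alpha_n(3+\sin\sigma_n),$$

and let $W_k'$ and $W_k''$ be the corresponding quantities (2). Since

$$\alpha_n=\big[4\alpha_n'-4i\alpha_n''-3(1-i)\alpha_n\big]e^{i\sigma_n},$$

we have $W_k(0)\le4W'_k(1)+4W_k''(1)+5W_k(1)$. If statement (c) of Theorem 3 holds for all three sequences, then (C7) follows.
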